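# A Stable Convex Relaxation of Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

When learning a Bayesian network of bounded treewidth, one needs a treewidth estimate that is efficient, accurate, and does not jump when the structure changes slightly. We present a semidefinite program of polynomial size whose value τ has all three properties. It depends only on the graph, never increases under taking minors, and changes by at most one when an arc of the network is added, deleted or reversed. It satisfies τ ≤ treewidth + 1 ≤ O(τ√log(τ+2)), which matches the best ratio known in polynomial time even without stability. The value can be computed to b bits in time polynomial in b and the size of the graph, whatever the treewidth. A linear variant is computable exactly and has a logarithmic ratio. For every fixed ε > 0, a further program gives a stable, polynomial-time computable number between (1−ε) times the order of the largest clique minor and the treewidth plus one. These estimates are lower bounds. Under the Exponential Time Hypothesis, no polynomial-time upper bound that is bounded on forests can always rise by at most one when a set of arcs with a common source is added.

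**Keywords:** Bayesian networks, structure learning, bounded treewidth, convex relaxation, graph minors

## 1. Introduction

The cost of exact inference in a graphical model is governed by its treewidth. A learner that wants a tractable model must therefore evaluate the treewidth of many candidate structures. Treewidth is NP-hard to compute (Arnborg et al., 1987) and is also hard to approximate (Wu et al., 2014; Bonnet, 2026). Methods that allow a large treewidth bound, such as that of Bach and Jordan (2002), rely instead on an estimate.

Elidan and Gould (2008) pointed out a weakness of this practice. Adding an arc raises the true treewidth by at most one, but it can make a heuristic estimate jump, and so block a harmless move. Their remedy is to carry a triangulation along with the search and repair it with an update designed to add at most one to its width. The resulting number depends on the order in which the arcs arrived, and it has no approximation guarantee.

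Other estimates give up something as well. The algorithm of Feige et al. (2008) has ratio $O(\sqrt{\log k})$ on graphs of treewidth $k$, but it makes a sequence of adaptive choices, and its output is not guaranteed to be monotone or to change slowly. The degeneracy changes slowly, but it is at most two on all grids. This raises a basic question: is there a function of the graph alone that can be computed in polynomial time, approximates treewidth, and responds to modifications the way treewidth does?

In this work we construct such a function, with the ratio of Feige et al. (2008). The main step is to describe a whole tree-decomposition by one small convex program. We keep one fractional bag for each *pair* of vertices, and couple the bags by one linear inequality for each *four* vertices. The program contains neither a tree nor an elimination order. Its $n^2$ bags nevertheless suffice to split every large set of vertices, which is all that is needed to build a triangulation. Since a solution can be carried from a graph to a slightly modified one, the optimal value is stable.

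A related program captures clique minors almost without loss. The result resembles the sandwich theorem of Lovász (1979): up to a factor $1-\varepsilon$, a polynomial-time computable number lies between the order of the largest clique minor and the treewidth plus one.

Section 2 gives background and Section 3 states the results. Section 4 defines the relaxation, Section 5 proves that it is stable, and Section 6 proves that it is accurate. Section 7 treats clique minors, and Section 8 shows a conditional limit on stable upper bounds. Section 9 gives two applications, and Section 10 discusses related work and open problems.

## 2. Background

We fix notation and state the one embedding theorem that we need.

### 2.1 Tree-Decompositions and Bayesian Networks

Throughout, $H=(V,E)$ is a simple undirected graph with $n$ vertices. For $s:V\to\mathbb R$ and $D\subseteq V$ we write $s(D)=\sum_{v\in D}s(v)$.

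**Definition 2.1:** A *tree-decomposition* of $H$ is a tree $T$ with a bag $C_x\subseteq V$ at each node $x$, such that every edge lies in some bag and the nodes whose bags contain any given vertex form a nonempty subtree. The *treewidth* $TW(H)$ is the least possible size of the largest bag, minus one. ∎

It follows that the nodes whose bags meet a connected set of vertices form a subtree. Turning each bag into a clique gives a *triangulation* of $H$. When $T$ is rooted, $T_x$ denotes the subtree consisting of $x$ and its descendants.

The structure of a Bayesian network is a directed acyclic graph. Its *moral graph* joins each node to its parents, and joins any two parents of the same node. The treewidth of the network is that of its moral graph.

### 2.2 Minors and Stable Parameters

A *minor* of $H$ is obtained by deleting vertices, deleting edges and contracting edges.

**Definition 2.2:** A real-valued graph invariant $p$ is *stable* if it is zero on the graph with no vertices and

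- $p(H')\le p(H)$ whenever $H'$ is a minor of $H$;
- $p(H)\le p(H-z)+1$ for every vertex $z$. ∎

The quantity $TW+1$ is stable, and so is the maximum of two stable parameters. We evaluate a parameter on a network through its moral graph.

**Observation 2.3:** Adding any set of arcs with a common source raises a stable parameter by an amount in $[0,1]$. Adding, deleting or reversing one arc changes it by at most one.

**Proof:** Let $z$ be the source, and let $H\subseteq H'$ be the old and new moral graphs. All new edges, including the moralizing ones, are incident to $z$. Thus $p(H)\le p(H')\le p(H-z)+1\le p(H)+1$. A reversal is a deletion followed by an addition, and these move $p$ in opposite directions. ∎

The *Hadwiger number* $h(H)$ is the order of the largest complete minor of $H$. A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. The *fractional Hadwiger number* $h_f(H)$ is the largest $h$ for which some probability distribution on a bramble covers each vertex with probability at most $1/h$ (Fox, 2011; Harvey and Wood, 2017). The uniform distribution on the branch sets of a complete minor shows that $h_f(H)\ge h(H)$.

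### 2.3 Semimetrics

A *semimetric* is a metric in which distinct points may be at distance zero. It has *negative type* if its distances are the squared Euclidean distances between some vectors. Equivalently, for a base point $o$, the Gram matrix with entries $\frac12(d(o,u)+d(o,v)-d(u,v))$ is positive semidefinite. Both classes are closed under convex combinations, deletion of points and duplication of points.

**Theorem 2.4** (Bourgain, 1985; Linial et al., 1995; Arora et al., 2009): For every semimetric $d$ on a set $W$ of $m\ge2$ points, there is a map $f:W\to\mathbb R$ with $|f(u)-f(v)|\le d(u,v)$ for all $u,v$, and

$$\sum_{u,v\in W}|f(u)-f(v)|\ \ge\ \frac1{\alpha(m)}\sum_{u,v\in W}d(u,v).$$

Here $\alpha(m)=c\log m$ in general and $\alpha(m)=c\sqrt{\log m}$ for negative type, with $c\ge1$ an absolute constant. The map can be found in randomized polynomial time.

Logarithms are in base two. See Feige et al. (2008) for this form of the theorem.

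## 3. Stable Treewidth Estimates: Overview

Our main result is that stability can be had at the best approximation ratio currently known.

**Theorem 3.1:** There are stable parameters $\tau_L$ and $\tau_S$, the optimal values of a linear and a semidefinite program of polynomial size, and an absolute constant $C$, such that every nonempty graph satisfies

$$\tau_L\le\tau_S\le TW+1\le C\min\Big\{\tau_S\sqrt{\log(\tau_S+2)},\ \ \tau_L\log(\tau_L+2)\Big\}.$$

The value $\tau_L$ can be computed exactly in time polynomial in $n$, and $\tau_S$ to within $2^{-b}$ in time polynomial in $n$ and $b$. A triangulation whose clique sizes obey the last bound can be found in expected polynomial time.

The second result removes almost all of the loss against clique minors.

**Theorem 3.2:** For every integer $r\ge4$ there is a stable parameter $\eta_r$, computable exactly in time $n^{O(r^2)}$, such that

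$$\Big(1-\frac4{r+1}\Big)h_f(H)\ \le\ \eta_r(H)\ \le\ TW(H)+1.$$

The stable parameter $\max\{\tau_S,\eta_r\}$ has both accuracy guarantees.

Theorem 3.1 also yields an upper bound, $C\tau_S\sqrt{\log(\tau_S+2)}$. It is minor-monotone, and it rises by $O(\sqrt{\log(\tau_S+2)})$ when arcs with a common source are added. The third result shows that this increment cannot be reduced to one.

**Theorem 3.3:** Assume the Exponential Time Hypothesis. No polynomial-time computable function $U$ of network structures satisfies all of the following:

- $U$ is at least the treewidth;
- $U$ is bounded by a constant on networks of treewidth at most one;
- adding any set of arcs with a common source raises $U$ by at most one.

## 4. The Quartet Relaxation

We first relax a single bag, and then describe how the bags are tied together.

### 4.1 Relaxed Bags

A bag has two roles: it contains some vertices, and it separates others. We record the first by weights and the second by distances. An extra point $o\notin V$ marks the location of the bag itself.

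**Definition 4.1:** A *relaxed bag* of $H$ consists of weights $s:V\to\mathbb R_{\ge0}$ and a semimetric $d$ on $V\cup\{o\}$ such that

$$d(u,v)\le\tfrac12\big(s(u)+s(v)\big)\qquad\text{for all }uv\in E,\tag{1}$$

$$\big|d(o,v)-\tfrac12\big|\le\tfrac12 s(v)\qquad\text{for all }v\in V.\tag{2}$$

Its *size* is $s(V)$. Its *separation score* on $u,v\in V$, possibly equal, is

$$\sigma(u,v)=d(u,v)+\tfrac12\big(s(u)+s(v)\big).$$ ∎

**Observation 4.2:** Every set $S\subseteq V$ gives a relaxed bag of size $|S|$ and of negative type, in which $\sigma(u,v)=1$ whenever $S$ meets every path from $u$ to $v$.

**Proof:** Let $s$ be the indicator of $S$. Place $o$ and all of $S$ at the origin. Place the $j$th component of $H-S$ at $e_j/\sqrt2$, where the $e_j$ are orthonormal. The squared distances form a star metric with arms of length $\frac12$, so (1) and (2) hold. The score is 1 if $u$ and $v$ lie in different components, or if at least one of them lies in $S$. ∎

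### 4.2 Quartet Constraints

**Definition 4.3:** The *quartet program* minimizes $k$ over all choices of a relaxed bag $(s_{ab},d_{ab})$ of size at most $k$ for each $(a,b)\in V^2$, subject to

$$\sigma_{ab}(u,v)+\sigma_{uv}(a,b)+\sigma_{au}(b,v)+\sigma_{bv}(a,u)+\sigma_{av}(b,u)+\sigma_{bu}(a,v)\ \ge\ 1\tag{3}$$

for all $(a,b,u,v)\in V^4$, with repetitions allowed. Its value is $\tau_L(H)$. If every $d_{ab}$ is also required to have negative type, its value is $\tau_S(H)$. Both are defined to be zero when $V$ is empty. ∎

The program has $O(n^4)$ variables and $O(n^5)$ linear constraints. Clearly $\tau_L\le\tau_S$. Taking four equal vertices in (3) shows that $\tau_L\ge\frac16$ on nonempty graphs.

**Lemma 4.4:** $\tau_S(H)\le TW(H)+1$.

**Proof:** Root an optimal tree-decomposition $T$, and choose for each vertex $v$ a node $t_v$ whose bag contains it. Assign to $(a,b)$ the bag at the lowest common ancestor of $t_a$ and $t_b$, relaxed as in Observation 4.2.

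Any four nodes $t_1,\dots,t_4$, not necessarily distinct, can be split into two pairs whose connecting paths intersect. To see this, let $x$ be the median of $t_1,t_2,t_3$. Each component of $T-x$ contains at most one of these three nodes. We may therefore relabel them so that $t_2$ and $t_4$ do not lie in a common component. The paths $t_1t_3$ and $t_2t_4$ then both contain $x$.

The highest nodes of these two paths are both ancestors of $x$. The deeper of them lies between $x$ and the other one, so it lies on both paths.

Apply this to the four vertices in (3). The bag assigned to one pair lies on the tree path between the nodes of the other pair. It therefore meets every path of $H$ that joins the other pair. The corresponding term of (3) equals 1, and all terms are nonnegative. ∎

### 4.3 Solving the Program

The linear program can be solved exactly in polynomial time. For the semidefinite program, take as variables $k$, the weights, and the distances between distinct points. Add the constraint $k\le3n+2$. By Lemma 4.4 this does not change the value, and it bounds all variables by $O(n)$.

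The point with all weights 3, all distances 1 and $k=3n+1$ satisfies every inequality with constant slack. Its Gram matrices have all eigenvalues at least $\frac12$. The feasible region thus contains a known ball of inverse polynomial radius. The ellipsoid method (Grötschel et al., 1988) returns a feasible solution within $2^{-b}$ of the optimum, in time polynomial in $n$ and $b$.

## 5. Stability

We now transport solutions between graphs. The only operations that we apply to distances are those listed in Section 2.3, so the arguments cover both programs. We write $\tau$ for either value.

**Lemma 5.1:** (Minors). If $H'$ is a minor of $H$, then $\tau(H')\le\tau(H)$.

**Proof:** Deleting an edge removes constraints. After deleting a vertex, we restrict the solution to the remaining vertices.

Suppose that an edge $xy$ is contracted to a vertex $z$. We transform each relaxed bag $(s,d)$ as follows. Let $\lambda=s(x)/(s(x)+s(y))$, with $\lambda=1$ if the denominator is zero. Put

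$$s'(z)=s(x)+s(y),\qquad d'(z,w)=\lambda d(x,w)+(1-\lambda)d(y,w)\quad(w\ne z),$$

and leave all other values unchanged. The size is preserved. Moreover, $d'$ is a convex combination of the two semimetrics obtained by placing $z$ at $x$ and at $y$, so it belongs to the same class as $d$.

By (1) for the edge $xy$, we have $(1-\lambda)d(x,y)\le s(y)/2$ and $\lambda d(x,y)\le s(x)/2$. The triangle inequality gives

$$|d'(z,w)-d(x,w)|\le\tfrac12s(y),\qquad |d'(z,w)-d(y,w)|\le\tfrac12s(x).\tag{4}$$

If $w$ is adjacent to $x$, then (4) gives $d'(z,w)\le\frac12(s(x)+s(w)+s(y))$. The same holds if $w$ is adjacent to $y$. This proves (1). Taking $w=o$ in (4) proves (2).

Finally, (4) gives $\sigma'(z,w)\ge\sigma(x,w)$, and also $\sigma'(z,z)=s'(z)\ge\sigma(x,x)$. Index the new bags by reading $z$ as $x$. No score has decreased, so (3) holds. ∎

The next lemma is the reason for including the point $o$.

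**Lemma 5.2:** (Vertex Addition). $\tau(H)\le\tau(H-z)+1$.

**Proof:** If $z$ is the only vertex, use Lemma 4.4. Otherwise take a solution for $H-z$, and give each pair that involves $z$ a copy of an arbitrary bag of that solution. Extend every bag by setting $s(z)=1$ and placing $z$ at $o$. Sizes grow by one, and (2) holds for $z$.

For any other vertex $w$, constraint (2) says that

$$\tfrac12(1-s(w))\le d(z,w)\le\tfrac12(1+s(w)).$$

The right inequality is (1) for a possible edge $zw$. The left inequality gives $\sigma(z,w)\ge1$. Also $\sigma(z,z)=1$. Hence (3) holds for every quadruple that contains $z$. The other quadruples are unaffected. ∎

## 6. From Relaxed Bags to a Triangulation

It remains to show that a small value forces a small treewidth. Fix a feasible solution of value $k$. Let $\alpha$ be the function in Theorem 2.4 for the relevant class of semimetrics, and let $m\ge2$ be the least integer with

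$$m>48\,\alpha(m)\,k.\tag{5}$$

Averaging (3) shows that any set of $m$ vertices is spread out by one of our bags. We turn that bag into a separator by a sweep of the kind used by Feige et al. (2008).

**Lemma 6.1:** (Splitting). For every $W\subseteq V$ with $|W|=m$, there is a partition $V=A\cup S\cup B$ with no edge between $A$ and $B$ and

$$|S|<\min\{|A\cap W|,\ |B\cap W|\}.$$

It can be found in expected polynomial time.

**Proof:** Write $\alpha=\alpha(m)$. Average (3) over four independent uniform vertices of $W$. The six terms have the same expectation. Hence one of the bags, say $(s,d)$, satisfies $\mathbb E\,\sigma(u,v)\ge\frac16$ for independent uniform $u,v\in W$. By (5),

$$\mathbb E\,d(u,v)\ge\frac16-\frac km\ge\frac1{12}.$$

Theorem 2.4 gives a 1-Lipschitz map $f$ on $W$ with $\mathbb E|f(u)-f(v)|\ge1/(12\alpha)$. Extend it to a 1-Lipschitz map on $V$ by $f(v)=\min_{w\in W}(f(w)+d(v,w))$.

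Give each vertex $v$ the closed interval of length $s(v)$ centered at $f(v)$. By (1), adjacent vertices have intersecting intervals. For $\theta\in\mathbb R$, let $A_\theta$, $S_\theta$ and $B_\theta$ consist of the vertices whose intervals lie to the left of $\theta$, contain $\theta$, and lie to the right of $\theta$. No edge joins $A_\theta$ to $B_\theta$, and $\int|S_\theta|\,d\theta=s(V)\le k$.

Put $a_\theta=|A_\theta\cap W|$ and $b_\theta=|B_\theta\cap W|$. The gap between the intervals of $u$ and $v$ has length at least $|f(u)-f(v)|-\frac12(s(u)+s(v))$. Summing over ordered pairs in $W$,

$$2\int a_\theta b_\theta\,d\theta\ \ge\ m^2\Big(\frac1{12\alpha}-\frac km\Big)\ \ge\ \frac{m^2}{24\alpha}\ >\ 2mk.$$

Thus $a_\theta b_\theta>m|S_\theta|$ for some $\theta$. Since $a_\theta b_\theta\le m\min\{a_\theta,b_\theta\}$, this partition is as required.

To find it, take the bag with the largest average score, compute $f$, and try the $O(n)$ distinct partitions. The outcome can be checked, so we repeat if the randomized step fails. ∎

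We can now use the standard recursion of Robertson and Seymour (1995), shown in Algorithm 1.

```
Algorithm 1: Decompose(D, W)
Input : disjoint sets D, W with |W| < m, such that every
        neighbor of a vertex of D lies in D ∪ W
Output: a tree-decomposition of H[D ∪ W] whose root bag contains W

1  if |D ∪ W| ≤ m then return the single bag D ∪ W
2  move m − |W| vertices from D to W
3  (A, S, B) ← the partition of Lemma 6.1 for W
4  S' ← S ∩ D
5  T_A ← Decompose(D ∩ A, (W \ B) ∪ S')
6  T_B ← Decompose(D ∩ B, (W \ A) ∪ S')
7  return the root bag W ∪ S' with subtrees T_A and T_B
```

**Lemma 6.2:** Decompose$(V,\emptyset)$ makes at most $2n+1$ calls and returns a tree-decomposition of $H$ whose bags have fewer than $3m/2$ vertices.

**Proof:** The call in Line 5 satisfies the input conditions, because no edge joins $A$ to $B$ and $|(W\setminus B)\cup S'|\le m-|B\cap W|+|S|<m$. Line 6 is symmetric.

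The two calls decompose the graphs induced by $(D\cup W)\setminus B$ and $(D\cup W)\setminus A$, which together contain all vertices and edges of $H[D\cup W]$. A vertex common to both lies in the new root bag. A vertex of the new root bag that occurs in a subtree lies in the root bag of that subtree. The result is therefore a tree-decomposition. Its root bag has at most $m+|S|<3m/2$ vertices.

Every call that passes Line 1 removes a vertex from $D$, and hands disjoint parts of the remainder to its two subcalls. So at most $n$ calls pass Line 1. ∎

We now have all the parts of the main result.

**Proof of Theorem 3.1:** Stability follows from Lemmas 5.1 and 5.2. Lemma 4.4 gives $\tau_L\le\tau_S\le TW+1$, and Section 4.3 gives the running times.

Since $\tau\ge\frac16$, we can compute for either program a feasible solution of value $k\le2\tau$. The least $m$ satisfying (5) is $O(k\log(k+2))$ for the linear program and $O(k\sqrt{\log(k+2)})$ for the semidefinite one. Apply Lemma 6.2 to both solutions and keep the better decomposition. ∎

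## 7. Capturing Clique Minors

Constraint (3) only promises that one of six bags does its job, so the averaging argument loses a constant factor. To approach the factor one, we need a constraint in which almost all of the bags do their job. Every tree-decomposition has a bag that meets all the sets of a given bramble. We will locate a nearly as good bag from a small sample of the places where these sets touch.

**Definition 7.1:** A *contact* is a vertex or an edge, viewed as a set of one or two vertices. An *array* $Q$ of order $q$ assigns a contact $c_{ij}=c_{ji}$ to each pair of distinct indices in $\{1,\dots,q\}$. A connected set *serves row $i$* if it meets $c_{ij}$ for all $j\ne i$. The array $Q-i$ is obtained by deleting index $i$ and renumbering the others in order. ∎

**Definition 7.2:** The value $\eta_r(H)$ is the least $k$ for which there are weights $s_P:V\to\mathbb R_{\ge0}$ with $s_P(V)\le k$, one for each array $P$ of order $r$, and numbers $y_{Q,i}\le1$, such that every array $Q$ of order $r+1$ satisfies

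$$y_{Q,i}\le s_{Q-i}(D)\quad\text{for each $i$ and each connected $D$ that serves row $i$},\tag{6}$$

$$\sum_{i=1}^{r+1}y_{Q,i}\ \ge\ r-3.\tag{7}$$

On the graph with no vertices the value is zero. ∎

In words, for all but four rows, a bag chosen without seeing the row must meet every set that serves it.

**Lemma 7.3:** For $r\ge4$, we have $\eta_r(H)\le TW(H)+1$.

**Proof:** Root an optimal tree-decomposition $T$. For each contact, fix a node whose bag contains it. Given an array, write $t_{ij}$ for the node of $c_{ij}$.

Call a node $x$ *heavy* for the array if, for some index $j$, all the nodes $t_{jl}$ lie in $T_x$. Such a $j$ is a *witness*. The root is heavy. Any two rows share a node, so the heavy nodes lie on a single path from the root. Let $s_P$ be the indicator of the bag at the deepest heavy node of $P$.

Fix $Q$ of order $r+1$. Let $x_i$ be the deepest heavy node of $Q-i$, and let $j(i)\ne i$ be a witness, numbered as in $Q$. Call $i$ *bad* if some connected $D$ serves row $i$ and misses the bag of $x_i$. The nodes whose bags meet $D$ then form a subtree that contains every $t_{il}$ and avoids $x_i$. So a bad index is of one of two kinds.

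- **All $t_{il}$ lie in $T_{z_i}$ for a child $z_i$ of $x_i$.** Suppose that $i\ne i'$ are both of this kind. Row $i$ makes $z_i$ heavy for $Q-i'$, so $\operatorname{depth}(z_i)\le\operatorname{depth}(x_{i'})<\operatorname{depth}(z_{i'})$. By symmetry the reverse inequality also holds, a contradiction. At most one index is of this kind.

- **No $t_{il}$ lies in $T_{x_i}$.** Suppose that $i\ne i'$ are both of this kind. Row $i'$ has a node in $T_{x_i}$, because within $Q-i$ it equals row $j(i)$ or shares a node with it. It has no node in $T_{x_{i'}}$. Hence $T_{x_i}\not\subseteq T_{x_{i'}}$. By symmetry neither subtree contains the other, so they are disjoint.

  If $j(i)$ and $j(i')$ were both outside $\{i,i'\}$, their rows would share a node $t_{jl}$ with $j,l\notin\{i,i'\}$. (When $j(i)=j(i')$, take any fourth index as $l$.) That node would lie in both subtrees. Therefore $j(i)=i'$ or $j(i')=i$. Each index accounts for at most one pair in this way. If $q$ indices are of this kind, then $\binom q2\le q$, so $q\le3$.

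At most four indices are bad. Setting $y_{Q,i}=0$ for these and $y_{Q,i}=1$ for the others satisfies (6) and (7). ∎

The lower bound is a leave-one-out argument, in the spirit of the sampling lemma of Gärtner and Welzl (2001).

**Lemma 7.4:** $\eta_r(H)\ge\frac{r-3}{r+1}\,h_f(H)$.

**Proof:** Take a distribution on a bramble that covers each vertex with probability at most $1/h_f$. For each unordered pair of its sets, possibly equal, fix a contact that meets both. Draw $D_1,\dots,D_{r+1}$ independently, and let $Q$ be the array of their contacts.

The set $D_i$ serves row $i$ and is independent of $Q-i$. In any solution of value $k$, constraint (6) therefore gives

$$\mathbb E\,y_{Q,i}\le\mathbb E\,s_{Q-i}(D_i)\le k/h_f.$$

Taking expectations in (7) yields $(r+1)k/h_f\ge r-3$. ∎

**Lemma 7.5:** The parameter $\eta_r$ is stable.

**Proof:** Contacts and connected sets of a subgraph are also contacts and connected sets of $H$. A solution for $H$ thus restricts to every subgraph.

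In the remaining two cases we map the contacts of the new graph to those of the old one. We apply this map to each entry of an array, an operation that commutes with deleting an index. Each new array inherits the variables of its image. Constraint (7) is then automatic, and we only check (6) and the sizes.

- **Contraction.** Let $\phi$ map the vertices of $H$ onto those of the contracted graph. Send each new contact $c'$ to an old contact $c$ with $\phi(c)=c'$. Give each new vertex the total weight of its preimage, which preserves sizes. If $D'$ serves a row, then $\phi^{-1}(D')$ is connected, has the same weight, and serves the image row.

- **Adding a vertex $z$.** By Lemma 7.3 we may assume that $H-z$ is nonempty. Send $\{z\}$ to an arbitrary fixed contact of $H-z$, and every other contact $c$ to $c\setminus\{z\}$. Give $z$ weight 1 throughout, which raises sizes by one. Let $D$ serve row $i$ of $Q$. If $z\in D$, then its weight is at least $1\ge y_{Q,i}$. Otherwise $D$ is connected in $H-z$, the row has no entry $\{z\}$, and $D$ serves the image row. ∎

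**Proof of Theorem 3.2:** By Lemmas 7.3–7.5, only the running time remains. Definition 7.2 is a linear program with $n^{O(r^2)}$ variables and small integer coefficients. To separate over (6), we need a lightest connected set that meets $r$ given contacts. We try the at most $2^r$ ways to select a vertex from each contact. For each selection we solve a vertex-weighted Steiner tree problem with at most $r$ terminals, in time $3^rn^{O(1)}$, by the dynamic program of Dreyfus and Wagner (1971). The equivalence of separation and optimization (Grötschel et al., 1988) then gives the exact optimum. ∎

In particular, fix $\varepsilon>0$. Given $H$ and $t$, we can establish in polynomial time one of two statements: $H$ has no $K_t$ minor, or $TW(H)+1\ge(1-\varepsilon)t$.

## 8. A Limit on Stable Upper Bounds

An upper bound with the properties in Theorem 3.3 would have to benefit from every small vertex cover, including those that are hard to find. We show that it would then detect cliques.

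We use a weak form of a theorem of Manurangsi (2017). Under the Exponential Time Hypothesis, no polynomial-time algorithm, given a graph $F$ and an integer $t$, distinguishes between these two cases:

- $F$ contains a clique of size $t$;
- every $t$ vertices of $F$ induce fewer than $\frac18\binom t2$ edges.

**Lemma 8.1:** If $q>0$ and $TW(H)+1\le n-q$, then $H$ has two disjoint sets of at least $q/3$ vertices each, with no edge between them.

**Proof:** Take an optimal tree-decomposition. For each node $x$, the graph $H-C_x$ has at least $q$ vertices. Suppose that, for some $x$, all of its components have fewer than $q/3$ vertices. Then some union of components has size in $[q/3,2q/3)$, and this union and the remaining components are the required sets.

Otherwise each $H-C_x$ has a component $D_x$ with at least $q/3$ vertices. The nodes whose bags meet $D_x$ form a subtree that avoids $x$. Let $x$ point to its neighbor in the direction of that subtree. A tree has fewer edges than nodes, so two adjacent nodes $x,y$ point to each other. No bag meets both $D_x$ and $D_y$, so these sets are disjoint and have no edge between them. ∎

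**Proof of Theorem 3.3:** Suppose that $U$ exists, and let the integer $c\ge0$ bound it on networks of treewidth at most one. Take an instance $(F,t)$ with $n$ vertices. We may assume $t\ge4(c+1)$, since smaller $t$ can be handled by enumeration.

Let $H$ be the complement of $F$. Build a network $\mathcal G$ with a root for each vertex of $H$, and for each edge $uv$ of $H$ a node with parents $u$ and $v$. Its moral graph contains $H$.

Suppose that $F$ has a clique of size $t$. Delete the arcs leaving the other $n-t$ roots. Every node now has at most one parent, so the treewidth is at most one. Restoring the arcs one source at a time shows that $U(\mathcal G)\le n-t+c$.

Conversely, suppose that $U(\mathcal G)\le n-t+c$. Then $TW(H)+1\le n-3t/4$. By Lemma 8.1, $F$ contains a complete bipartite subgraph with $\lceil t/4\rceil$ vertices on each side. Any $t$ vertices that include it induce at least $t^2/16\ge\frac18\binom t2$ edges.

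Comparing $U(\mathcal G)$ with $n-t+c$ thus distinguishes the two cases. ∎

The proof adds many arcs from one source in a single step. It does not exclude an upper bound that promises an increment of one only for single arcs.

## 9. Applications

We give one application to learning and one to the structure of graphs.

### 9.1 A Search Space for Structure Learning

A search that rejects structures by a heuristic estimate may accept a network and reject one of its subnetworks. If the estimate depends on the history of the search, the set of permitted networks is not even well defined. A stable estimate removes both defects.

**Corollary 9.1:** For $1\le K\le n$ there is a deterministic test on networks with $n$ variables, running in time polynomial in $n$ alone, such that:

1. every network of treewidth at most $K$ is accepted;
2. every accepted network can be triangulated with width $O(K\log(K+1))$ in expected polynomial time;
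3. acceptance is preserved by deleting arcs and by passing to a Markov equivalent network.

A single random choice, made in advance, gives with probability at least $1-2^{-n}$ a test with the same properties and width $O(K\sqrt{\log(K+1)})$.

**Proof:** Accept if $\tau_L\le K+1$. Properties 1 and 2 follow from Theorem 3.1. Property 3 follows from monotonicity, and from the fact that equivalent networks have the same moral graph (Verma and Pearl, 1990).

For the second test, let $\delta=2^{-n^2}$ and draw $\kappa$ uniformly from $\{K+1+j\delta:0\le j<1/\delta\}$. The parameter $\tau_S$ takes at most $2^{\binom n2}$ values on graphs with $n$ vertices. Each value is at distance less than $\delta/2$ from at most one candidate for $\kappa$. With probability at least $1-2^{-n}$, no value is that close to $\kappa$. Computing $\tau_S$ to within $\delta/4$ then decides $\tau_S\le\kappa$ correctly on all these graphs, and we use this as the test. ∎

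### 9.2 Treewidth and Color Refinement

The quartet program treats all vertices alike, and each of its constraints involves few of them. As a result, treewidth is approximately determined by the four-dimensional Weisfeiler–Leman algorithm. Two graphs are indistinguishable by that algorithm exactly when they satisfy the same sentences of five-variable logic with counting quantifiers (Cai et al., 1992).

**Corollary 9.2:** If $H$ and $H'$ are indistinguishable in this sense, then $\tau_S(H)=\tau_S(H')$. Hence $TW(H')=O(k\sqrt{\log(k+1)})$, where $k=TW(H)+1$.

**Proof:** We use a standard symmetrization (compare Grohe et al., 2014; Dawar and Wang, 2017). The *type* of a tuple of at most five vertices is the set of five-variable counting formulas that it satisfies. A type determines equalities, adjacencies, and the types of rearranged subtuples. For a tuple of length at most four, it also determines the number of one-vertex extensions of each type. These data agree in the two graphs.

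Take a solution for $H$. Give each variable for $H'$ the average of the variables for $H$ that are of the same kind and whose index tuples have the same type. A subtuple of a uniformly random tuple of a given type is uniform within its own type. Consequently, averaging the linear constraints of one type in $H$ gives the corresponding constraint in $H'$. For the size constraints this uses the extension counts.

For semidefiniteness, put all the Gram matrices for $H$ into one block diagonal matrix $X$, whose entries are indexed by quadruples $(a,b,u,v)$. By the extension counts, the indicator matrices of the types of quadruples span an algebra. It contains the identity, is closed under transposition, and is isomorphic, type by type, to the algebra for $H'$.

Averaging is the orthogonal projection $Y$ of $X$ onto this algebra. The negative part $Y_-\succeq0$ of $Y$ is a polynomial in $Y$, so it lies in the algebra. Hence $-\|Y_-\|^2=\langle Y,Y_-\rangle=\langle X,Y_-\rangle\ge0$, and $Y_-=0$. Thus $Y$ is the square of a symmetric element of the algebra, and so is its image for $H'$. That image consists of the new Gram matrices.

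This proves $\tau_S(H')\le\tau_S(H)$, and symmetry gives equality. Theorem 3.1 gives the bound on treewidth. ∎

## 10. Discussion and Future Work

We have shown that treewidth has a convex relaxation of polynomial size that is minor-monotone, changes by at most one per vertex, and attains the best approximation ratio known in polynomial time. The requirement that an estimate should rise by at most one, and the use of edges with a common source to achieve this, come from Elidan and Gould (2008). Their bound belongs to a particular sequence of updates, whereas ours belongs to the graph.

The closest work on accuracy is that of Feige et al. (2008). They solve a new separator relaxation for each set met during the recursion. We use their rounding method and do not improve their ratio. Bansal et al. (2017) write a single linear program with a fractional separator for every subset of vertices. That program has exponentially many variables, and they avoid solving it by a round-or-separate argument. The new point in Section 4 is that $n^2$ separators, coupled by (3), can serve all subsets at once. This is what makes the optimum, and with it a stable estimate, computable.

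Other work describes a whole decomposition by a single program. Bansal et al. (2024) approximate cutwidth and pathwidth in this way, with a ratio that depends on $n$. Parviainen et al. (2014) and Nie et al. (2014) encode elimination orders in integer programs for structure learning. Bodlaender and Koster (2011) survey lower bounds on treewidth. We know of no published parameter that is computable in polynomial time, is stable, and bounds treewidth from above by any function of its value.

Several questions remain. First, our programs are polynomial but large, and we have not evaluated them experimentally. Practical use would require a sparser formulation. Second, Theorem 3.3 leaves open whether an accurate upper bound, computable in polynomial time from the network alone, can rise by at most one per single arc. Finally, it would be interesting to remove the factor $1-4/(r+1)$ from Theorem 3.2. Halin (1976) studied the minor-monotone parameters that rise by exactly one when a universal vertex is added and take the maximum over gluings along cliques. The Hadwiger number and treewidth are, after normalization, the two extremes of that family. Our parameters are not shown to satisfy these two further axioms, and we do not know whether any member of the family is computable in polynomial time.
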